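\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\SPD}{\operatorname{Sym}_{>0}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Equivalence and singularity of rolled Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that we see one random curve and must say which of two smooth mean curves generated it. For a Gaussian process in the plane with, say, Mat\'ern covariance, no answer can be certain. We show that for a rolled Gaussian process on the sphere the question can be answered without error, for every nondegenerate covariance. This follows from a Feldman--H\'ajek theorem: two rolled Gaussian processes have either equivalent or mutually singular laws, and equivalence requires the rolled means to differ only in flat directions of the manifold. The theorem holds on every complete real-analytic manifold for separable covariances. On locally symmetric spaces and non-positively curved analytic manifolds, separability is not needed. We also show that, on symmetric spaces of non-compact type and under Mat\'ern covariance, the minimax rate for a parametric mean from $n$ curves observed at $r$ times is $(nr)^{-1/2}$, even when $n=1$. In Euclidean space no rate better than $n^{-1/2}$ is possible.
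\end{abstract}

\section{Introduction}

What can be learned from a densely observed curve depends on which laws in the model are mutually singular. For Gaussian processes in $\R^d$ this is well understood. Two Gaussian laws are either equivalent or singular \citep{feldman,hajek}, and a change of mean preserves equivalence exactly when it lies in the reproducing kernel Hilbert space of the covariance \citep[Theorems 2.7.2 and 2.4.5]{bogachev}. For the Mat\'ern family that space contains every smooth function. Observing each of $n$ curves more often therefore cannot bring the error in the mean below order $n^{-1/2}$.

\citet{preston} introduced the rolled Gaussian process as a model for curves on a Riemannian manifold $M$. The mean of a Euclidean Gaussian process is rolled onto $M$ to give a curve $\gamma$, and the fluctuations are wrapped around $\gamma$ by the exponential map. They estimate the mean at the Euclidean rate $n^{-1/2}$. We ask when two such processes have equivalent laws, and whether the Euclidean rate is the right benchmark.

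A special case suggests that curvature changes the answer. Let $M$ be the hyperbolic plane and let the fluctuation be a Brownian motion. The exponential map preserves radial lengths and stretches transverse lengths by $\sinh(\rho)/\rho$ at distance $\rho$. The quadratic variation of the observed curve thus records its distance from $\gamma(t)$ at every time. This argument depends on the local structure of Brownian motion, and says nothing about, for example, a process with analytic paths. We show that the conclusion needs no local structure. Our strategy is to compare the volumes of typical sets, which reduces the question to a rigidity problem for normal coordinates.

\subsection{Related work and contributions}

For Brownian motion on a compact manifold, \citet{driver} proved a Cameron--Martin theorem, so that quasi-invariance survives curvature when the whole random path is rolled. Sufficient conditions for a nonlinear map to preserve a Gaussian measure class go back to \citet{ramer}. Negative results are known for particular covariances: \citet{oh} treat a pointwise nonlinear flow, and \citet{suzzoni} show that a divergence-free transport flow preserves the measure class of a Mat\'ern field indexed by a manifold only if it acts by isometries. The use of quadratic variation to separate laws is classical \citep{baxter}. In the same spirit, \citet[\S6.5]{cont} computes the higher-order variation of the exponential of fractional Brownian motion on $SO(3)$, and observes that it records the degeneracy of exponential coordinates.

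In statistics, wrapped Gaussian processes were proposed by \citet{mallasto}, and the Jacobian of the exponential map is familiar from the densities of wrapped distributions \citep{chevallier}. \citet[Proposition 4.9]{surrel} note that, on positive-definite matrices, rescaling the base point of a wrapped Gaussian can be offset by shifting its tangent mean. This is an instance of the translations in \S\ref{sec:translations}. For the mean curve, the minimax squared error over nonparametric classes of noisily observed processes contains a term $n^{-1}$ however dense the design, both in Euclidean space \citep{cai} and on manifolds \citep{chang}. Within the rolled Gaussian model, the best rate we know of is the $n^{-1/2}$ of \citet[\S5]{preston}. We know of no earlier criterion for equivalence of wrapped or rolled Gaussian processes on curved manifolds.

This paper makes the following contributions.
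\begin{itemize}
\item We prove that two rolled Gaussian processes are equivalent or singular, and give a necessary and sufficient condition for equivalence (Theorem \ref{thm:main}). The covariances need not be stationary, the paths need only be continuous, and they may cross the cut locus. Three examples show that the hypotheses cannot be dropped.
\item The proof has two ingredients. A pointwise transformation that matches two nondegenerate Gaussian processes on a set of positive probability has a non-random Jacobian there (Lemma \ref{lem:entropy}). On a locally symmetric or non-positively curved analytic manifold, a change of normal coordinates with constant Jacobian is a translation in the Euclidean factor (Theorem \ref{thm:rigid}).
\item On symmetric spaces of non-compact type we obtain the minimax rate $(nr)^{-1/2}$ for a parametric mean, for every Mat\'ern smoothness. Unknown covariance parameters cost at most a logarithmic factor (Theorem \ref{thm:rate}).
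\end{itemize}
We borrow the equipartition property of arbitrary Gaussian vectors from \citet{cover}, a dimension count of the kind used by \citet{sontag}, and the method of estimating over a net from \citet{lecam}. Supporting lemmas are in Appendix \ref{app:lemmas}, and the main results are proved in Appendix \ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

Let $M$ be a complete connected Riemannian manifold of dimension $d$, with distance $\rho$ and curvature tensor $R$. For $v\in T_pM$, write $R_v=R(\cdot,v)v$, and let $P_v$ be parallel transport along $s\mapsto\exp_p(sv)$, $0\le s\le1$. Put
\[
g_v(u,u')=\langle D\exp_p(v)u,\,D\exp_p(v)u'\rangle,\qquad J_p(v)=|\det D\exp_p(v)|.
\]
We call $v$ \emph{regular} if $J_p(v)\neq0$. The Gauss lemma states that
\begin{equation}\label{eq:gauss}
g_v(v,u)=\langle v,u\rangle,\qquad u,v\in T_pM.
\end{equation}
We also use the fact that, if the gradient of a function has constant norm, then its integral curves are geodesics.

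A \emph{Hadamard manifold} is simply connected, complete and non-positively curved. On such a manifold $\exp_p$ is a diffeomorphism, $g_v(u,u)\ge|u|^2$, and $\rho^2(p,\cdot)$ is convex. In particular $\exp_p$ does not decrease distances. On a \emph{locally symmetric space}, where $\nabla R=0$,
\begin{equation}\label{eq:sym}
D\exp_p(v)=P_vS_v,\qquad S_v=\sin(R_v^{1/2})/R_v^{1/2},
\end{equation}
with $S_v$ understood as a power series in $R_v$. The universal cover is then the product of a Euclidean space and irreducible symmetric spaces of compact or non-compact type, whose Ricci curvatures are respectively positive and negative. See \citet{helgason} and \citet{eberlein} for these facts.

We next recall the model of \citet{preston}. Fix $b\in M$ and an orthonormal frame $U:\R^d\to T_bM$. A curve $m\in C^1([0,1],\R^d)$ determines a \emph{rolled mean} $\gamma$, and a parallel orthonormal frame $E(t):\R^d\to T_{\gamma(t)}M$ along it, through
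\begin{equation}\label{eq:roll}
\gamma(0)=\exp_b\{Um(0)\},\qquad E(0)=P_{Um(0)}U,\qquad \dot\gamma(t)=E(t)\dot m(t).
\end{equation}
Let $e$ be a centred Gaussian process in $\R^d$ with covariance $K$, and let $V(t)=E(t)e(t)$. The \emph{rolled Gaussian process} $x\sim\mathcal{RGP}(m,K;b,U)$ is
\[
x(t)=\exp_{\gamma(t)}V(t)=F_t(e(t)),\qquad F_t(v):=\exp_{\gamma(t)}\{E(t)v\}.
\]
The covariance is \emph{separable} if $K(s,t)=\kappa(s,t)\Sigma$ for a scalar kernel $\kappa$ and a positive-definite matrix $\Sigma$. We assume the following throughout, unless stated otherwise.
\begin{description}
\item[A1.] The manifold $M$ and its metric are real analytic.
\item[A2.] The process $e$ has continuous paths, and $(e(t_1),\dots,e(t_r))$ has nonsingular covariance for all $r$ and all distinct $t_1,\dots,t_r\in(0,1)$.
\end{description}
Assumption A1 holds for all homogeneous and all locally symmetric spaces. Since the zero set of a nonzero analytic function on a connected domain is null, it implies that almost every tangent vector is regular. Assumption A2 holds for separable covariances with Mat\'ern, squared exponential or fractional Brownian kernels.

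\section{Translations of normal coordinates}
\label{sec:translations}

In Euclidean space, moving the base point by $w$ has the same effect as adding $w$ to the tangent vector. The following definition picks out the directions in which this remains true on $M$.

\begin{definition}[Translation vectors]
For $w\in T_pM$, let $q=\exp_pw$ and define the affine isometry $A_w:T_pM\to T_qM$ by $A_wv=P_w(v-w)$. We call $w$ a \emph{translation vector} if $\exp_q\circ A_w=\exp_p$ on $T_pM$. The set of translation vectors at $p$ is denoted by $\N_p$.
\end{definition}

\begin{proposition}[Translation vectors are flat directions]\label{prop:N}
The set $\N_p$ is a linear subspace. Every $w\in\N_p$ is regular and satisfies $R_w=0$ and $A_w\N_p=\N_{\exp_pw}$. If $M$ is non-positively curved or locally symmetric, then $\N_p$ is the tangent space to the Euclidean de Rham factor of the universal cover.
\end{proposition}

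A \emph{transition map} is an analytic map $\Phi:W\to T_qM$, defined on a nonempty connected open set $W\subset T_pM$ of regular vectors, such that $\exp_q\circ\,\Phi=\exp_p$. The set $W$ may lie beyond the cut locus. For instance, $v\mapsto v+2\pi v/|v|$ is a transition map on the unit sphere with $q=p$.

\begin{theorem}[Transition maps with constant Jacobian]\label{thm:rigid}
Let $M$ be non-positively curved or locally symmetric. If $\Phi$ is a transition map and $|\det D\Phi|$ is constant, then $\Phi$ is the restriction of $A_w$ for some $w\in\N_p$ with $\exp_pw=q$.
\end{theorem}

\section{Equivalence and singularity for fully observed curves}

Let $\PP$ and $\PP'$ be the laws on $C([0,1],M)$ of $\mathcal{RGP}(m,K;b,U)$ and $\mathcal{RGP}(m',K';b,U)$. Primes mark the objects belonging to the second process.

\begin{theorem}[Feldman--H\'ajek theorem for rolled Gaussian processes]\label{thm:main}
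Assume A1, assume A2 for both processes, and suppose that at least one of the following holds:
\begin{enumerate}
\item[(i)] $M$ is non-positively curved;
\item[(ii)] $M$ is locally symmetric;
\item[(iii)] $K$ and $K'$ are separable.
\end{enumerate}
Then $\PP$ and $\PP'$ are either equivalent or mutually singular. They are equivalent if and only if there is a continuous vector field $w(t)\in\N_{\gamma(t)}$, with $\exp_{\gamma(t)}w(t)=\gamma'(t)$ for all $t$, such that the Gaussian vector fields
\begin{equation}\label{eq:fields}
t\mapsto V(t)\qquad\text{and}\qquad t\mapsto w(t)+P_{w(t)}^{-1}V'(t)
\end{equation}
along $\gamma$ have equivalent laws.
\end{theorem}

In the frame $E$, the fields \eqref{eq:fields} are Gaussian processes in $\R^d$, so the last condition is decided by the classical criterion. When $M$ has no flat directions the statement simplifies.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, suppose that $\N_p=\{0\}$ for every $p$. This holds, for example, if the Ricci curvature is definite. Then $\PP$ and $\PP'$ are equivalent if $\gamma=\gamma'$ and $V,V'$ have equivalent laws, and they are singular otherwise.
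\end{corollary}

Thus on $\mathbb S^d$ and $\mathbb H^d$ with $d\ge2$, and on $SO(3)$, any change in the rolled mean produces a singular law. No smoothness of the change, and no accompanying change of covariance, restores equivalence. On $\SPD(q)$ with the affine-invariant metric, the laws are singular unless $\gamma'(t)$ is a scalar multiple of $\gamma(t)$ for every $t$.

The idea of the proof is as follows. Observe the curve at $r$ times close to $t$. Under either model, the tangent coordinates lie with high probability in a set on which their density is nearly constant on the exponential scale. The transition map multiplies volumes by about $|\det D\Phi|^r$, evaluated at the current position of the curve. The two laws can overlap only where this factor matches the ratio of the volumes of the two sets, and that ratio is not random. The covariances enter only through this ratio, which never has to be computed.

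\begin{remark}
The proof uses only continuity of $\gamma$ and $E$. It therefore applies equally to Gaussian processes wrapped around arbitrary continuous base curves.
\end{remark}

The next three examples concern the hypotheses. In each of them the rolled means are constant curves, at points $p\ne q$.

\begin{example}[Nondegeneracy]
Let $M=\mathbb H^d$, and let $e$ and $e'$ be standard Gaussian vectors that are constant in time. Both laws have positive densities on the set of constant paths, so they are equivalent although $\N_p=\{0\}$.
\end{example}

\begin{example}[Analyticity]
Let $M$ be a smooth Hadamard surface that is flat on a ball containing $p$ and $q$, but is not flat everywhere. Take $K=K'=e^{-|s-t|}I_2$. On paths that stay in the ball, $\PP$ and $\PP'$ coincide with equivalent Euclidean Gaussian laws, so they are not singular. Suppose that they were equivalent. The coupling constructed in \S\ref{pf:main} would then have first marginal equivalent to the law of $e$. By Lemma \ref{lem:entropy}, $\exp_q^{-1}\circ\exp_p$ would have constant Jacobian on all of $T_pM$. From that point the arguments for Hadamard manifolds in \S\ref{pf:N} and \S\ref{pf:rigid} need only smoothness, and they give a nonzero parallel vector field. A surface carrying such a field is flat. Hence $\PP$ and $\PP'$ are neither equivalent nor singular.
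\end{example}

\begin{example}[Conditions (i)--(iii)]\label{ex:exotic}
For $v\in\R^4$, put $\eta=(v_2,-v_1,0,0)^\top$ and $\zeta=(0,0,-v_4,v_3)^\top$. Define an analytic metric with matrix $G$ by
\[
G^{-1}=(I+\zeta\eta^\top)(I+\eta\zeta^\top).
\]
Since $G^{-1}v=v$, the gradient of $|v|$ is the unit vector $v/|v|$. Thus $\exp_p$ is the identity at $p=0$, and the metric is complete. Let $q=(1,0,0,0)$, let $Q(a)$ be the planar rotation through angle $a$, and set
\[
\Phi(v)=\big(v_1-1,\;v_2,\;Q(v_2)(v_3,v_4)\big).
\]
The gradient of $|\Phi|^2/2=|v-q|^2/2$ is $v-q-v_2\zeta$, which $D\Phi$ sends to $\Phi(v)$. The same argument in the coordinates $\Phi$ therefore gives $\Phi=\exp_q^{-1}$. As $\Phi$ is not affine, no translation vector leads from $p$ to $q$.

Let $V$ and $V'$ have the same law in standard coordinates, with independent components. Take $V_1$ to be stationary Ornstein--Uhlenbeck, $V_2$ to be Mat\'ern with $C^1$ paths, and $(V_3,V_4)$ to be Brownian motion. The laws of $V_1-1$ and $V_1$ are equivalent. Given $V_2$, the process $Q(V_2)(V_3,V_4)$ solves a linear stochastic differential equation with unit diffusion, so its law is equivalent to Wiener measure by Girsanov's theorem. Hence $\Phi(V)$ and $V'$ have equivalent laws. It follows that $\PP$ and $\PP'$ are equivalent, although the criterion in Theorem \ref{thm:main} fails.
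\end{example}

\section{Estimation for discretely observed curves}
\label{sec:estimation}

Pairwise singularity does not by itself provide an estimator, or a rate. We obtain both when the mean has a finite basis representation, as in \citet[\S4.1]{preston}.
\begin{description}
\item[A3.] $M$ is a symmetric space of non-compact type.
\item[A4.] $m(t)=\theta\phi(t)$, where $\theta$ lies in a compact convex set $\Theta\subset\R^{d\times k}$ with nonempty interior, and the components of $\phi\in C^\ell([0,1],\R^k)$ are linearly independent, for an integer $\ell\ge1$.
\item[A5.] $K(s,t)=\Sigma\int_\R e^{i\omega(s-t)}(\tau^2+\omega^2)^{-\nu-1/2}\,d\omega$, where $\Sigma\in\SPD(d)$, $\tau>0$ and $0<\nu\le\ell-1/2$.
\end{description}
Assumption A3 covers hyperbolic spaces and positive-definite matrices of unit determinant. Assumption A5 is the Mat\'ern model, and allows any smoothness $\nu$ if the basis is smooth.

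We observe $n$ independent curves $x_1,\dots,x_n$ at times $t_j=j/r$, $j=1,\dots,r$. Write $\gamma_\theta$ and $F_{\theta,t}$ for the objects in \S\ref{sec:prelim}, and put
\[
\psi_\theta(t,y)=\log J_{\gamma_\theta(t)}\big(\exp_{\gamma_\theta(t)}^{-1}y\big).
\]
If $f_K$ is the Gaussian density of $(e(t_j))_{j\le r}$, then the likelihood with respect to Riemannian volume is
\begin{equation}\label{eq:lik}
\prod_{i=1}^n f_K\Big(\big\{F_{\theta,t_j}^{-1}(x_i(t_j))\big\}_{j\le r}\Big)\exp\Big\{-\sum_{j=1}^r\psi_\theta(t_j,x_i(t_j))\Big\}.
\end{equation}
By an \emph{$h$-net} we mean a maximal $h$-separated subset.

\begin{theorem}[Minimax rate for the mean]\label{thm:rate}
Assume A3--A5.
\begin{enumerate}
\item[(a)] Let $K$ be known, and let $\hat\theta$ maximize \eqref{eq:lik} over an $(nr)^{-1/2}$-net of $\Theta$. For each $\alpha>0$ there are $A$ and $r_0$ such that, for all $n\ge1$ and $r\ge r_0$,
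\[
\sup_{\theta\in\Theta}\PP_\theta\big\{|\hat\theta-\theta|>A(nr)^{-1/2}\big\}\le\alpha.
\]
\item[(b)] There is $c>0$ such that, for all $n$ and $r$, every estimator $\tilde\theta$ satisfies
\[
\sup_{\theta\in\Theta}\PP_\theta\big\{|\tilde\theta-\theta|\ge c(nr)^{-1/2}\big\}\ge1/4.
\]
\item[(c)] Let $(\Sigma,\tau,\nu)$ be unknown within a compact set $\mathcal K$ of values allowed by A5, and maximize \eqref{eq:lik} over an $(nr)^{-2\ell-1}$-net of $\Theta\times\mathcal K$. Then (a) holds uniformly over $\Theta\times\mathcal K$, with rate $\{\log(nr)/(nr)\}^{1/2}$.
\end{enumerate}
\end{theorem}

The same rates hold for $\sup_t|\hat\theta\phi(t)-m(t)|$. In particular, one curve suffices for consistent estimation of the mean. By contrast, when $M=\R^d$, the Kullback--Leibler divergence between the samples under $\theta$ and $\theta'$ is at most $Cn|\theta-\theta'|^2$ for every $r$, because the basis functions lie in the reproducing kernel Hilbert space. No estimator then improves on $n^{-1/2}$.

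\begin{example}
The manifold $\SPD(q)$ is the product of a line, parameterized by the log-determinant, and the matrices of unit determinant. A rolled Gaussian process projects to a rolled Gaussian process on each factor. Under A4 and A5 with known covariance, the normalized mean $\gamma/(\det\gamma)^{1/q}$ can therefore be estimated at rate $(nr)^{-1/2}$, while $\log\det\gamma$ remains subject to the lower bound $n^{-1/2}$.
\end{example}

\section{Discussion}

In a rolled Gaussian process the mean governs the fine structure of the paths as well as their location. This is why the model can carry much more information about its mean than its Euclidean counterpart. The extra information relies on exact Gaussianity in the tangent spaces along $\gamma$, and on observation without measurement error. The Fr\'echet mean estimator does not exploit it, and may be preferred when those assumptions are in doubt.

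Two questions are left open. Theorem \ref{thm:main} covers compact manifolds, but Theorem \ref{thm:rate} does not, since its proof uses a global inverse of the exponential map. Also, for nonseparable covariances on a general analytic manifold, Example \ref{ex:exotic} shows that our criterion fails, and we do not know whether the dichotomy itself survives.

\appendix

\section{Supporting lemmas}
\label{app:lemmas}

Positive constants $c,C$ may change from line to line. Under A3--A5 they do not depend on $n$, $r$, or the parameters in $\Theta\times\mathcal K$, where $\mathcal K$ is a single point if $K$ is known.

\subsection{Geometric lemmas}

\begin{lemma}\label{lem:affine}
For $w\in T_pM$, the following are equivalent:
\begin{enumerate}
\item[(a)] there are $q\in M$ and a linear map $\Lambda:T_pM\to T_qM$ such that $\exp_pv=\exp_q\{\Lambda(v-w)\}$ on a nonempty open set;
\item[(b)] $g_v(w,u)=\langle w,u\rangle$ for all $u,v\in T_pM$;
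\item[(c)] $w\in\N_p$.
\end{enumerate}
When they hold, $q=\exp_pw$, $\Lambda=D\exp_p(w)=P_w$ and $R_w=0$.
\end{lemma}

\begin{proof}
Assume (a). By analyticity the identity holds for all $v$, so $q=\exp_pw$ and $\Lambda=D\exp_p(w)$. The Gauss lemma at $q$ gives
\[
g_v(v-w,u)=\langle\Lambda(v-w),\Lambda u\rangle.
\]
Take $u=v$ and use \eqref{eq:gauss} to obtain $\langle v,v-w\rangle=\langle\Lambda(v-w),\Lambda v\rangle$. Comparing quadratic terms shows that $\Lambda$ is an isometry. Hence $g_v(v-w,u)=\langle v-w,u\rangle$, and subtracting this from \eqref{eq:gauss} gives (b).

Assume (b). On the dense open set of regular vectors, $g$ is a metric for which $\exp_p$ is a local isometry. By (b) and \eqref{eq:gauss}, the functions $\langle w,v\rangle$ and $|v-w|$ have $g$-gradients $w$ and $(v-w)/|v-w|$, both of constant norm. It follows that
\[
s\mapsto\exp_p(v+sw)\qquad\text{and}\qquad s\mapsto\exp_p(w+sv)
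\]
satisfy the geodesic equation for a dense set of $(s,v)$, and so for all $(s,v)$. The second family gives $\exp_p(w+v)=\exp_q\{D\exp_p(w)v\}$ with $q=\exp_pw$. The first shows that $Y(s)=D\exp_p(sw)u$ is a Jacobi field for every $u$. But $sY(s)$ is always a Jacobi field, arising from the variation $\exp_p\{s(w+\epsilon u)\}$. Comparing the two Jacobi equations gives $\nabla_sY=0$. Thus $D\exp_p(w)=P_w$ and $R_wu=0$, and (c) follows. Finally, (c) implies (a) by definition.
\end{proof}

\begin{lemma}\label{lem:growth}
Assume A3 and A4. Let $\theta,\theta'\in\Theta$ and $\epsilon=|\theta-\theta'|$, and write
\[
\Phi_t(v)=F_{\theta',t}^{-1}(F_{\theta,t}(v))=v+u_t(v).
\]
Then $u_t(v)$, $\log\det D\Phi_t(v)$, and their derivatives in $(t,v)$ of order at most $\ell$, are bounded by $C\epsilon e^{C|v|}$. Moreover,
\[
|\tr Du_t(v)-\log\det D\Phi_t(v)|\le C\epsilon^2e^{C|v|}.
\]
\end{lemma}

\begin{proof}
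The solution of \eqref{eq:roll} depends smoothly on $\theta$ and is $C^\ell$ in $t$, with derivatives bounded on $\Theta\times[0,1]$. Each irreducible factor of $M$ is, up to scale, a totally geodesic submanifold of some $\SPD(q)$ \citep[\S2.6]{eberlein}. There
\[
\exp_X(Y)=X^{1/2}\exp(X^{-1/2}YX^{-1/2})X^{1/2},
\]
and the inverse is given by the same formula with the matrix logarithm. Derivatives of the matrix exponential at $Y$ are $O(e^{\|Y\|})$, and those of the logarithm at $Z$ are bounded by multiples of powers of $\|Z^{-1}\|$. Hence each derivative of $\Phi_t(v)$ in $(\theta',t,v)$, of order at most $\ell$ in $t$, is bounded by $Ce^{C|v|}$.

The same bound holds for $\{D\Phi_t(v)\}^{-1}$, by exchanging $\theta$ and $\theta'$ and using $|\Phi_t(v)|\le|v|+C$. Now $u_t$ and $\log\det D\Phi_t$ vanish at $\theta'=\theta$, and $\tr Du_t-\log\det D\Phi_t$ vanishes there to second order. Taylor's theorem on the segment from $\theta$ to $\theta'$ gives the claims.
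\end{proof}

\subsection{Probabilistic lemmas}

The first lemma uses neither A1 nor the particular form of the maps $F_t$.

\begin{lemma}[The Jacobian is not random]\label{lem:entropy}
Let $F_s,F'_s:\R^d\to M$ be $C^1$ maps that are, together with their differentials, jointly continuous in $s\in[0,1]$ and the argument. Let $\mu,\mu'$ be the laws of centred Gaussian processes satisfying A2. Let $\lambda$ be a measure on pairs of paths $(e,e')$, with marginals at most $\mu$ and $\mu'$, such that $\lambda$-almost everywhere $F_s(e(s))=F'_s(e'(s))$ for all $s$.

Fix $t\in(0,1)$, and let $\lambda_t$ be the image of $\lambda$ under evaluation at $t$. There is a constant $c_t$ with the following property. If $(v,v')$ is in the support of $\lambda_t$, and $DF_t(v)$ and $DF'_t(v')$ are invertible, then $\Lambda=DF'_t(v')^{-1}DF_t(v)$ satisfies:
\begin{enumerate}
\item[(a)] $|\det\Lambda|=c_t$;
\item[(b)] if the covariances are $\kappa\Sigma$ and $\kappa'\Sigma'$, then $\Sigma'^{-1/2}\Lambda\Sigma^{1/2}$ is a multiple of an orthogonal matrix.
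\end{enumerate}
\end{lemma}

\begin{proof}
A centred Gaussian vector in $\R^D$ with nonsingular covariance $\Gamma$ has entropy $H=\frac12\log\det(2\pi e\Gamma)$ and density
\[
\exp\{-H-(z^\top\Gamma^{-1}z-D)/2\}.
\]
Call $\{z:|z^\top\Gamma^{-1}z-D|\le D^{3/4}\}$ its \emph{typical set}. As $D\to\infty$, the following hold uniformly in $\Gamma$. The typical set has probability tending to one, by Chebyshev's inequality. Its volume is at most $e^{H+o(D)}$. Any subset of it whose probability is bounded away from zero has volume at least $e^{H-o(D)}$.

For each $r$, choose distinct times $s_1,\dots,s_r\in(0,1)$ within $1/r$ of $t$. Let $H_r,H'_r$ be the entropies, and $\mathcal T_r,\mathcal T'_r$ the typical sets, of $(e(s_j))_j$ under $\mu$ and of $(e'(s_j))_j$ under $\mu'$. These objects do not depend on $(v,v')$.

Fix a small $\delta>0$. The inverse function theorem gives open balls $W\ni v$ and $W'\ni v'$, an open interval $I\ni t$, and injective $C^1$ maps $\Phi_s:W\to\R^d$ for $s\in I$, such that $\|D\Phi_s-\Lambda\|\le\delta$ and
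\[
u\in W,\quad u'\in W',\quad F_s(u)=F'_s(u')\quad\Longrightarrow\quad u'=\Phi_s(u).
\]
We have $\lambda_t(W\times W')>0$ and the paths are continuous. So, after shrinking $I$, the event
\[
\mathcal A=\{e(s)\in W\text{ and }e'(s)\in W'\text{ for all }s\in I\}
\]
has positive $\lambda$-measure. On $\mathcal A$, almost everywhere, $e'(s)=\Phi_s(e(s))$ for all $s\in I$.

(a) For large $r$ all the $s_j$ lie in $I$. Let
\[
B_r=\{z\in W^r\cap\mathcal T_r:(\Phi_{s_j}(z_j))_j\in\mathcal T'_r\}.
\]
The bounds on the marginals of $\lambda$ show that $B_r$ has $\mu$-probability at least $\lambda(\mathcal A)-o(1)$. Its volume is therefore at least $e^{H_r-o(r)}$. It is mapped injectively into $\mathcal T'_r$, so a change of variables gives
\[
\{|\det\Lambda|-O(\delta)\}^r\,e^{H_r-o(r)}\le e^{H'_r+o(r)}.
\]
Letting $r\to\infty$ and then $\delta\to0$, we find $\log|\det\Lambda|\le\liminf(H'_r-H_r)/r$. Exchanging the two processes gives $\log|\det\Lambda|\ge\limsup(H'_r-H_r)/r$. Thus the limit exists and equals $\log|\det\Lambda|$, which proves (a).

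(b) A linear change of coordinates reduces to the case $\Sigma=\Sigma'=I$. Choose unit vectors $a,a'$ with $\langle a',\Lambda a\rangle=\|\Lambda\|_{\rm op}$, and let $\Pi$ be the orthogonal projection onto $a^\perp$. The map
\[
\Psi_s(u)=\big(\Pi u,\ \langle a',\Phi_s(u)\rangle\big)
\]
has Jacobian at least $\|\Lambda\|_{\rm op}-\delta$. It is injective on $W$, because its last component increases along lines parallel to $a$. On $\mathcal A$ we have $\Psi_s(e(s))=(\Pi e(s),\langle a',e'(s)\rangle)$.

In any orthonormal basis, each process has independent and identically distributed coordinates. Hence $(\Pi e(s_j))_j$ and $(\langle a',e'(s_j)\rangle)_j$ have entropies $(d-1)H_r/d$ and $H'_r/d$. Repeat the argument of (a), with $\Psi_s$ in place of $\Phi_s$ and the product of the typical sets of these two vectors in place of $\mathcal T'_r$. This gives
\[
(\|\Lambda\|_{\rm op}-\delta)^r\,e^{H_r-o(r)}\le e^{(d-1)H_r/d+H'_r/d+o(r)}.
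\]
By the limit found in (a), $\|\Lambda\|_{\rm op}^d\le|\det\Lambda|$. All singular values of $\Lambda$ are therefore equal.
\end{proof}

The next lemma is a quantitative form of the same idea.

\begin{lemma}\label{lem:overlap}
Let $f,f'$ be the densities of the images of $N(0,I_D)$ under two diffeomorphisms from $\R^D$ onto the same Riemannian manifold. Let $\mathcal J,\mathcal J'$ be their Jacobians, regarded as functions on the manifold. There are absolute constants $c,C$ such that, for every $s>0$,
\[
\int_{\{|\log(\mathcal J'/\mathcal J)|\ge s\}}\min(f,f')\le C\exp\{-c\min(s,s^2/D)\}.
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to consider the set where $\log(\mathcal J'/\mathcal J)\ge s$. If $\xi,\xi'$ are the inverse diffeomorphisms, then
\[
\log(f'/f)=(|\xi|^2-|\xi'|^2)/2-\log(\mathcal J'/\mathcal J).
\]
Thus $f'\le e^{-s/2}f$, unless $|\xi|^2>D+s/2$ or $|\xi'|^2<D-s/2$. Integrate $f$ over the first exceptional set and $f'$ over the second, and apply Bernstein's inequality for $\chi^2_D$.
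\end{proof}

\begin{lemma}\label{lem:KL}
Under A3--A5, with a common $K$, the Kullback--Leibler divergence between the laws of the observations under $\theta$ and $\theta'$ is at most $Cnr|\theta-\theta'|^2$.
\end{lemma}

\begin{proof}
By additivity, take $n=1$. Use the notation of Lemma \ref{lem:growth}. Let $\mathbf e=(e(t_j))_j$, with covariance matrix $K_r$, and let $\mathbf u=(u_{t_j}(e(t_j)))_j$. A change of variables shows that the divergence equals
\[
\E\Big\{\tfrac12\mathbf u^\top K_r^{-1}\mathbf u+\mathbf e^\top K_r^{-1}\mathbf u-\sum_j\log\det D\Phi_{t_j}(e(t_j))\Big\}.
\]
Gaussian integration by parts replaces $\mathbf e^\top K_r^{-1}\mathbf u$ by $\sum_j\tr Du_{t_j}(e(t_j))$. The last two terms together then contribute at most $Cr\epsilon^2$, by Lemma \ref{lem:growth}.

For the first term, recall that $y^\top K_r^{-1}y$ is the least squared norm, in the reproducing kernel Hilbert space, of a function taking the values $y_j$ at the $t_j$. Under A5 this norm is equivalent to that of the Sobolev space $H^s(\R)$, where $s=\nu+1/2\le\ell$. Using an extension operator bounded in $L^2$ and $H^\ell$, we may work with functions on $[0,1]$, for which
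\begin{equation}\label{eq:interp}
\|f\|_{H^s}\le C\|f\|_{L^2}^{1-s/\ell}\|f\|_{H^\ell}^{s/\ell}.
\end{equation}
Interpolating $y$ by disjoint bumps of width $1/r$, and applying \eqref{eq:interp}, gives
\begin{equation}\label{eq:eigen}
y^\top K_r^{-1}y\le Cr^{2\nu}|y|^2.
\end{equation}

For $T\ge1$, let $e_T$ be the part of the spectral representation of $e$ with frequencies $|\omega|\le T$. Then
\[
\E|e(t)-e_T(t)|^2\le CT^{-2\nu},\qquad \E|e_T^{(j)}(t)|^2\le CT^{2j(1-\nu/\ell)}\quad(0\le j\le\ell).
\]
The second bound is immediate for $j=0$ and $j=\ell$, and follows for the other $j$ by H\"older's inequality. Put $f_T(t)=u_t(e_T(t))$. The chain rule, Lemma \ref{lem:growth} and Gaussian moment bounds give
\[
\sup_t\E|f_T(t)-u_t(e(t))|^2\le C\epsilon^2T^{-2\nu},\qquad \E\|f_T\|_{H^\ell}^2\le C\epsilon^2T^{2(\ell-\nu)}.
\]
By \eqref{eq:interp}, $\E\|f_1\|_{H^s}^2\le C\epsilon^2$ and $\E\|f_{2T}-f_T\|_{H^s}^2\le C\epsilon^2T$. Summing the square roots over powers of two, we obtain $\E\|f_T\|_{H^s}^2\le C\epsilon^2r$ for the power of two $T\in[r,2r)$. So the vector $(f_T(t_j))_j$ contributes at most $C\epsilon^2r$. By \eqref{eq:eigen}, the remainder $\mathbf u-(f_T(t_j))_j$ contributes at most $Cr^{2\nu}\cdot r\cdot\epsilon^2r^{-2\nu}$. Hence $\E(\mathbf u^\top K_r^{-1}\mathbf u)\le Cr\epsilon^2$.
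\end{proof}

\begin{lemma}\label{lem:sep}
Assume A3--A5. There are distinct times $s_1,\dots,s_L\in(0,1)$ such that
\[
\chi_\theta(x):=\inf_{\theta'\in\Theta\setminus\{\theta\}}\ \inf_{\beta\in\R}\ \max_{l\le L}\frac{|\psi_{\theta'}(s_l,x(s_l))-\psi_\theta(s_l,x(s_l))+\beta|}{|\theta'-\theta|}
\]
satisfies $\PP_{\theta,K}\{\chi_\theta(x)\le\eta\}\to0$ as $\eta\to0$, uniformly over $\Theta\times\mathcal K$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the compact set of triples $(\theta,a,\epsilon)$ with $|a|=1$, $\epsilon\ge0$ and $\theta,\theta+\epsilon a\in\Theta$. Define
\[
Z_{\theta,a,\epsilon}(t,y)=\int_0^1\partial_a\psi_{\theta+s\epsilon a}(t,y)\,ds,
\]
which equals $(\psi_{\theta+\epsilon a}-\psi_\theta)/\epsilon$ when $\epsilon\ne0$. This function is defined and smooth for all $(\theta,a,\epsilon,y)$, and is analytic in $y$. In a global chart of $M$, call $t$ \emph{active} for a triple if $\int_0^1\partial_a\gamma_{\theta+s\epsilon a}(t)\,ds\ne0$. This is an open condition on the triple and $t$.

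Every triple in $\mathcal S$ has an active time. For $\epsilon>0$, this holds because $\gamma$ determines $m$ through \eqref{eq:roll}. For $\epsilon=0$, suppose that $\partial_a\gamma\equiv0$. Since $\exp_b$ is a diffeomorphism, $a\phi(0)=0$, and so $\partial_aE(0)=0$. Differentiating the equation of parallel transport shows that $\partial_aE$ solves a homogeneous linear equation, whence $\partial_aE\equiv0$. Then \eqref{eq:roll} gives $a\dot\phi\equiv0$. Thus $a\phi\equiv0$, contrary to A4. By openness and compactness, we can choose $s_1,\dots,s_L$ such that at least $dk+2$ of them are active for each triple.

If $t$ is active, then $Z_{\theta,a,\epsilon}(t,\cdot)$ is not constant. For $\epsilon>0$, this follows from Theorem \ref{thm:rigid}, since $\N_p=\{0\}$ under A3. For $\epsilon=0$, let $p=\gamma_\theta(t)$, $w=\partial_a\gamma_\theta(t)\ne0$ and $v=\exp_p^{-1}y$. The expansion $\log J_p(v)=-\Ric(v,v)/6+O(|v|^3)$ gives $Z=\Ric(w,v)/3+O(|v|^2)$, which is not constant because $\Ric$ is negative definite.

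For $y\in M^L$, define
\[
\bar\chi(\theta,y)=\min_{(a,\epsilon):(\theta,a,\epsilon)\in\mathcal S}\ \min_\beta\ \max_l|Z_{\theta,a,\epsilon}(s_l,y_l)+\beta|.
\]
This function is lower semicontinuous, and $\chi_\theta(x)\ge\bar\chi(\theta,(x(s_l))_l)$. We claim that, for fixed $\theta$, its zero set is null.

Let $z=(a,\epsilon,\beta)$ range over $\mathcal Z=\mathbb S^{dk-1}\times\R^2$, which has dimension $dk+1$. Put $h_l(z,y_l)=Z_{\theta,a,\epsilon}(s_l,y_l)+\beta$. If $\bar\chi(\theta,y)=0$, then for some $z$ there are $dk+2$ indices $l$ for which $h_l(z,\cdot)$ is a nonzero analytic function vanishing at $y_l$. Each vanishes to finite order. So for each such $l$ there is a multi-index $\alpha_l$ with
\[
\partial_{y_l}^{\alpha_l}h_l(z,y_l)=0,\qquad \nabla_{y_l}\partial_{y_l}^{\alpha_l}h_l(z,y_l)\ne0.
\]
For a fixed choice of indices and multi-indices, these conditions define a submanifold of $\mathcal Z\times M^L$ of codimension $dk+2$, because the equations involve different variables $y_l$. This submanifold has dimension $Ld-1$, so its projection to $M^L$ is null. There are countably many choices, and the claim follows.

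The vector $(x(s_l))_l$ has a density, so $\PP_{\theta,K}(\bar\chi\le\eta)$ decreases to zero with $\eta$ for each $(\theta,K)$. This probability is upper semicontinuous in the parameters, by the portmanteau theorem. Dini's theorem makes the convergence uniform.
\end{proof}

\section{Proofs of main results}
\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:N}}
\label{pf:N}

Condition (b) of Lemma \ref{lem:affine} is linear in $w$, so $\N_p$ is a subspace. That lemma also gives regularity and $R_w=0$. For $w\in\N_p$ and $q=\exp_pw$, we have
\[
\exp_p(u+h)=\exp_q(A_wu+P_wh),\qquad u,h\in T_pM.
\]
Thus $u$ satisfies condition (a) of the lemma at $p$ if and only if $A_wu$ satisfies it at $q$.

Condition (b) is unchanged on passing to the universal cover, so we may suppose that $M$ is simply connected. Vectors tangent to a Euclidean factor are translation vectors. For the converse in a symmetric space, $R_w=0$ forces the components of $w$ in the other factors to vanish, since those factors have definite Ricci curvature.

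In a Hadamard manifold, let $w\in\N_p$, $f(y)=\langle w,\exp_p^{-1}y\rangle$ and $q_s=\exp_p(sw)$. Since $sw\in\N_p$, we have $\rho(q_s,\exp_pv)=|v-sw|$. Therefore
\[
2sf=\rho^2(p,\cdot)-\rho^2(q_s,\cdot)+s^2|w|^2.
\]
Convexity of $\rho^2(q_s,\cdot)$ gives $2s\nabla^2f\le\nabla^2\rho^2(p,\cdot)$ for all real $s$, so $\nabla^2f=0$. Thus $\nabla f$ is a parallel vector field with value $w$ at $p$. By the de Rham decomposition, $w$ is tangent to the Euclidean factor. \qed

\subsection{Proof of Theorem \ref{thm:rigid}}
\label{pf:rigid}

Let $c=|\det D\Phi|>0$. Since $W$ is connected, the identity $\exp_q\circ\,\Phi=\exp_p$ lifts to the universal cover for suitable lifts of $p$ and $q$. We may therefore assume that $M$ is simply connected. By analyticity, we may also shrink $W$.

\medskip\noindent\emph{Hadamard manifolds.}
Here $\Phi$ extends to the diffeomorphism $\exp_q^{-1}\circ\exp_p$, whose Jacobian is $c$ everywhere by analyticity. With $w=\exp_p^{-1}q$,
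\[
|\Phi(v)|=\rho(q,\exp_pv)\ge|v-w|.
\]
So, for each $a>0$, the closed set $\{|\Phi|\le a\}$ is contained in the ball $\{|v-w|\le a\}$. Comparing volumes gives $c\ge1$, and exchanging $p$ and $q$ gives $c\le1$. The two sets then have equal volume, and hence coincide. It follows that $\rho(q,\exp_pv)=|v-w|$ for all $v$.

A distance function has unit gradient. Writing $G_v$ for the matrix of $g_v$, we obtain
\[
(v-w)^\top(I-G_v^{-1})(v-w)=0.
\]
Since $G_v\ge I$, this implies $G_v(v-w)=v-w$. Together with \eqref{eq:gauss}, it gives $G_vw=w$. By Lemma \ref{lem:affine}, $w\in\N_p$. As $\exp_q$ is injective, $\Phi=A_w$.

\medskip\noindent\emph{Symmetric spaces.}
Write $M$ as the product of a Hadamard manifold and irreducible factors of compact type. Locally $\Phi$ is a product of transition maps of the factors, and each of these must have constant Jacobian. It therefore suffices to show that $q=p$ and $\Phi$ is the identity when $M$ is irreducible of compact type. In that case $R_v$ is nonnegative, with positive trace for $v\ne0$. By \eqref{eq:sym},
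\begin{equation}\label{eq:max}
J_p(v)<1=J_p(0),\qquad v\ne0.
\end{equation}

Let $\mathfrak g$ be the Lie algebra of Killing fields, and let $\mathfrak k_p$ consist of those vanishing at $p$. We use the following standard facts \citep{helgason}. Each $X\in\mathfrak k_p$ acts on $T_pM$ by a skew-symmetric map $v\mapsto X\cdot v$, and $X(\exp_pv)=D\exp_p(v)(X\cdot v)$. These maps include all curvature operators $R(u,v)$. The action on $T_pM\cong\mathfrak g/\mathfrak k_p$ is irreducible, so $\mathfrak k_p$ is a maximal subalgebra of $\mathfrak g$. Finally, if $R_vu=0$, then $u$ and $v$ generate commuting transvections, and
\begin{equation}\label{eq:flat}
\exp_p(v+h)=\exp_{\exp_pv}(P_vh),\qquad h\in\operatorname{span}(u,v).
\end{equation}

Shrink $W$ so that $\exp_p$ is injective on it, and define $f$ on $\exp_p(W)$ by
\[
f(\exp_pv)=J_p(v)=cJ_q(\Phi(v)).
\]
The first expression shows that $\mathfrak k_p$ annihilates $f$, and the second shows that $\mathfrak k_q$ does. If these subalgebras were different, they would generate $\mathfrak g$, and $f$ would be constant. By analyticity $J_p^2$ would then be constant, contrary to \eqref{eq:max}. Hence $\mathfrak k_p=\mathfrak k_q$.

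Fix $v\in W$, and set
\[
v'=\Phi(v),\qquad y=\exp_pv,\qquad \iota=P_{v'}^{-1}P_v,\qquad u=\iota^{-1}v'.
\]
The isometry $\iota:T_pM\to T_qM$ preserves the curvature tensor, so $J_q\circ\iota=J_p$. By the Gauss lemma at $q$, the value at $y$ of any field in $\mathfrak k_q$ is orthogonal to $P_{v'}v'=P_vu$. By \eqref{eq:sym}, the values at $y$ of the fields in $\mathfrak k_p$ include $P_vS_v(\operatorname{range}R_v)$. This space equals $P_v(\operatorname{range}R_v)$, because $S_v$ is invertible and commutes with $R_v$. Hence $u$ is orthogonal to the range of the symmetric operator $R_v$, that is, $R_vu=0$.

Thus $u$ and $v$ commute, and so do $v'=\iota u$ and $\iota v$. Applying \eqref{eq:flat} at $p$ and at $q$ gives
\begin{equation}\label{eq:two}
\exp_p(v+h)=\exp_y(P_vh)=\exp_q\{\iota(u+h)\},\qquad h\in\operatorname{span}(u,v).
\end{equation}
Since $v'$ is regular, $\Phi(v+h)=\iota(u+h)$ for small $h$ in this span. Therefore $J_p(v+h)^2=c^2J_p(u+h)^2$ for small $h$, and by analyticity for all $h$ in the span. By \eqref{eq:max}, the two sides have their unique maxima at $h=-v$ and $h=-u$ respectively. So $u=v$. Taking $h=(s-1)v$ in \eqref{eq:two} now gives $\exp_p(sv)=\exp_q(sv')$ for all $s$. Hence $q=p$ and $\Phi(v)=v$. \qed

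\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}
\label{pf:main}

Suppose that a field $w$ as in the theorem exists. Applying $\exp_{\gamma(t)}$ to the two fields in \eqref{eq:fields} gives $x(t)$ and $x'(t)$. Images of equivalent measures under the same map are equivalent, so $\PP$ and $\PP'$ are equivalent. It remains to show that such a field exists whenever $\PP$ and $\PP'$ are not singular.

\medskip\noindent\emph{Step 1: a coupling.}
Let $\mu,\mu'$ be the laws of $e,e'$, and let $\mu(\cdot\mid x),\mu'(\cdot\mid x)$ be their regular conditional laws given the curve on $M$. The minimum $\PP\wedge\PP'$ is a nonzero measure. Hence so is
\[
\lambda=\int\mu(\cdot\mid x)\otimes\mu'(\cdot\mid x)\,(\PP\wedge\PP')(dx).
\]
Its marginals are at most $\mu$ and $\mu'$, and it is carried by pairs of paths that produce the same curve on $M$. Lemma \ref{lem:entropy} therefore applies.

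\medskip\noindent\emph{Step 2: a fixed time.}
Fix $t\in(0,1)$, and identify the tangent spaces at $\gamma(t)$ and $\gamma'(t)$ with $\R^d$ by the frames. The marginals of $\lambda_t$ are absolutely continuous. So $\lambda_t$ is carried by the pairs of regular vectors with the same image in $M$. This set is covered by the graphs of countably many transition maps $\Phi:W\to\R^d$.

Consider a graph of positive $\lambda_t$-measure. The set of $v\in W$ for which $(v,\Phi(v))$ lies in the support of $\lambda_t$ has positive Lebesgue measure. By Lemma \ref{lem:entropy}(a) and analyticity, $|\det D\Phi|$ is constant on $W$. In cases (i) and (ii), Theorem \ref{thm:rigid} gives $\Phi=A_w$ for a translation vector $w$.

In case (iii), parts (a) and (b) of Lemma \ref{lem:entropy}, with analyticity, show that $\Sigma'^{-1/2}D\Phi\,\Sigma^{1/2}$ is a fixed multiple of an orthogonal matrix at every point of $W$. A local isometry of Euclidean space with connected domain is affine. Thus $\Phi$ is affine with invertible linear part, and Lemma \ref{lem:affine} again gives $\Phi=A_w$.

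We conclude that, for $\lambda$-almost every pair of paths and every rational $t\in(0,1)$, there is a vector $w$ with
\begin{equation}\label{eq:w}
w\in\N_{\gamma(t)},\qquad \exp_{\gamma(t)}w=\gamma'(t),\qquad V'(t)=A_wV(t).
\end{equation}

\medskip\noindent\emph{Step 3: all times.}
Fix such a pair of paths. The conditions \eqref{eq:w} are closed in $(t,w)$, and they imply $|w|\le|V(t)|+|V'(t)|$. By compactness, a solution exists for every $t\in[0,1]$.

The solution is unique. Indeed, let $v_0$ and $v_0'$ be the orthogonal projections of $V(t)$ onto $\N_{\gamma(t)}$ and of $V'(t)$ onto $\N_{\gamma'(t)}$. For any solution, the isometry $A_w$ maps the first subspace onto the second, by Proposition \ref{prop:N}, and so maps $v_0$ to $v'_0$. Since $v'_0$ is regular, the identity $\exp_{\gamma'(t)}\circ A_w=\exp_{\gamma(t)}$ determines $A_w$ near $v_0$. It therefore determines the affine map $A_w$, and with it $w=A_w^{-1}(0)$. The unique solution $w(t)$ has a compact graph, and hence is continuous.

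\medskip\noindent\emph{Step 4: a non-random field.}
There are at most countably many continuous fields of regular vectors satisfying $\exp_{\gamma(t)}w(t)=\gamma'(t)$. To see this, note that $(p,w)\mapsto(p,\exp_pw)$ is locally injective at regular vectors. Hence the possible values of $w(0)$ are isolated, and two fields that agree at $0$ agree on an open and closed subset of $[0,1]$.

Consequently one such field satisfies \eqref{eq:w} for all $t$ on an event of positive $\lambda$-measure. The image under $V$ of the restriction of $\lambda$ to this event is a nonzero measure dominated by the laws of both fields in \eqref{eq:fields}. These laws are Gaussian and not singular. By the Feldman--H\'ajek theorem they are equivalent, which proves Theorem \ref{thm:main}.

If all the $\N_p$ are trivial, then only $w=0$ is possible. This gives the corollary, in which the statement about Ricci curvature follows from $\tr R_w=\Ric(w,w)$ and Proposition \ref{prop:N}. \qed

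\subsection{Proof of Theorem \ref{thm:rate}}

\subsubsection{A bound for one alternative}

Suppose first that the data are generated by a point $(\theta_0,K_0)$ of the net, with law $\PP_0$ and density $p_0$. Let $s_1,\dots,s_L$ be as in Lemma \ref{lem:sep}. Define
\[
\Delta_i^{\theta'}(t)=\psi_{\theta'}(t,x_i(t))-\psi_{\theta_0}(t,x_i(t)),\qquad
\Omega_i(\delta)=\sup_{\theta'\ne\theta_0}\ \sup_{|s-t|\le2\delta}\frac{|\Delta_i^{\theta'}(s)-\Delta_i^{\theta'}(t)|}{|\theta'-\theta_0|}.
\]
In the notation of Lemma \ref{lem:growth}, $\Delta_i^{\theta'}(t)=-\log\det D\Phi_t(e_i(t))$. Hence
\[
\Omega_i(\delta)\le C\exp\big(C\sup_t|e_i(t)|\big)\Big\{\delta+\sup_{|s-t|\le2\delta}|e_i(s)-e_i(t)|\Big\}.
\]
Under A5, $\E|e(s)-e(t)|^2\le C|s-t|^c$ uniformly over $\mathcal K$. Dudley's bound and the Borell--TIS inequality then give $\E_0\Omega_i(\delta)\to0$ as $\delta\to0$, uniformly in the parameters.

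Fix $\alpha>0$. By Lemma \ref{lem:sep}, choose $\eta>0$ with $\PP_0\{\chi_{\theta_0}(x_i)\le2\eta\}\le\alpha/4$. Then choose $\delta>0$ with $\E_0\Omega_i(\delta)\le\alpha\eta/(16L)$ and $\max_ls_l+2\delta<1$. Both choices can be made uniformly in $(\theta_0,K_0)$. Two applications of Markov's inequality show that, for every $n$, the event
\[
\mathcal G=\Big\{\sum_i\chi_{\theta_0}(x_i)\ge n\eta,\quad \sum_i\Omega_i(\delta)\le\frac{n\eta}{8L}\Big\}
\]
has $\PP_0$-probability at least $1-\alpha$.

Let $p'$ be the density under another point $(\theta',K')$ of the net, with $\epsilon=|\theta'-\theta_0|>0$. We claim that, for $r\ge2/\delta$,
\begin{equation}\label{eq:test}
\PP_0(\mathcal G\cap\{p'\ge p_0\})\le\int_{\mathcal G}\min(d\PP_0,d\PP')\big|_{\rm obs}\le C\exp(-c_\alpha nr\epsilon^2),
\end{equation}
where $c_\alpha>0$ depends on $\alpha$. Since $\mathcal G$ involves unobserved times, the middle term denotes the infimum of $\int_B\min(p_0,p')$ over events $B\supset\mathcal G$ that depend only on the observations. With this reading the first inequality is immediate. We prove the second by constructing such a $B$.

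Let $\sigma_l$ be the first observation time not less than $s_l$. Let $I_l$ consist of the next $N=\lfloor\delta r\rfloor\ge\delta r/2$ observation times. By stationarity, the conditional covariance of $(e(t))_{t\in I_l}$ given $e(\sigma_l)$ does not depend on $l$. Denote it by $\Gamma_0$ under $K_0$ and by $\Gamma'$ under $K'$, and put
\[
\beta=\frac1{2N}\log\frac{\det\Gamma'}{\det\Gamma_0}.
\]
For each $l$ and each choice of sign, define
\[
\mathcal I_l^\pm=\{i:\pm(\Delta_i^{\theta'}(\sigma_l)+\beta)>0\},\qquad
S_l^\pm=\sum_{i\in\mathcal I_l^\pm}\sum_{t\in I_l}\{\Delta_i^{\theta'}(t)+\beta\}.
\]
On $\mathcal G$, the definition of $\chi_{\theta_0}$ gives an $l$ with $\sum_i|\Delta_i^{\theta'}(s_l)+\beta|\ge n\eta\epsilon/L$. Replacing $s_l$ by $\sigma_l$ loses at most $n\eta\epsilon/(8L)$. One of the two signs accounts for at least half of what remains. Replacing $\sigma_l$ by any $t\in I_l$ loses at most $n\eta\epsilon/(8L)$ more. Hence
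\[
\mathcal G\subset B:=\bigcup_{l,\pm}\{|S_l^\pm|\ge s\},\qquad s:=\frac{Nn\eta\epsilon}{4L},
\]
and $B$ depends only on the observations.

Fix $l$ and a sign, and condition on $(x_i(\sigma_l))_{i\le n}$. This fixes $\mathcal I_l^\pm$, which we may assume to be nonempty. Under either parameter, the observations $\{x_i(t):i\in\mathcal I_l^\pm,\ t\in I_l\}$ are conditionally the image under a diffeomorphism of a standard Gaussian vector of dimension $D\le nNd$. The logarithm of the ratio of the two Jacobians is exactly $S_l^\pm$. Lemma \ref{lem:overlap} therefore applies to the conditional densities.

Integrating out the remaining observations can only increase the integral of the minimum of two densities. Bounding each of the two marginal densities of $(x_i(\sigma_l))_i$ by their sum costs a factor of two. Thus
\[
\int_{\{|S_l^\pm|\ge s\}}\min(p_0,p')\le C\exp\Big\{-c\min\Big(s,\frac{s^2}{nNd}\Big)\Big\}\le C\exp(-c_\alpha nr\epsilon^2),
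\]
where the last step uses the boundedness of $\Theta$. Summing over the $2L$ choices proves \eqref{eq:test}.

\subsubsection{Proof of (a)}

Let $h=(nr)^{-1/2}$. At most $Cj^{dk}$ points of the net are at distance between $jh$ and $(j+1)h$ from $\theta_0$, for $j\ge1$. By \eqref{eq:test}, for a large enough integer $A$,
\[
\PP_0(|\hat\theta-\theta_0|\ge Ah)\le\alpha+C\sum_{j\ge A}j^{dk}e^{-c_\alpha j^2}\le2\alpha.
\]
Now let $\theta\in\Theta$ be arbitrary, and take $\theta_0$ in the net within $h$ of it. By Lemma \ref{lem:KL}, the divergence of $\PP_\theta$ from $\PP_0$ on the observations is at most a constant $C_0$ that does not depend on $\alpha$. For an event $B$ depending on the observations, the data-processing inequality gives
\[
\PP_\theta(B)\log\{1/\PP_0(B)\}\le C_0+\log2.
\]
Therefore, for $\alpha<1/2$,
\[
\PP_\theta\{|\hat\theta-\theta|>(A+1)h\}\le\frac{C_0+\log2}{\log\{1/(2\alpha)\}}.
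\]
The right-hand side tends to zero with $\alpha$, which proves (a).

\subsubsection{Proof of (b)}

For small $c$, choose $\theta,\theta'\in\Theta$ at distance $2c(nr)^{-1/2}$. By Lemma \ref{lem:KL} and Pinsker's inequality, the laws of the observations are within $1/2$ in total variation. The events $|\tilde\theta-\theta|<c(nr)^{-1/2}$ and $|\tilde\theta-\theta'|<c(nr)^{-1/2}$ are disjoint. So the two error probabilities sum to at least $1/2$.

\subsubsection{Proof of (c)}

Let $h=(nr)^{-2\ell-1}$. The net has at most $C(nr)^C$ points. By \eqref{eq:test} and a union bound,
\[
\PP_0\big[|\hat\theta-\theta_0|\ge A\{\log(nr)/(nr)\}^{1/2}\big]\le\alpha+C(nr)^{C-c_\alpha A^2},
\]
which is at most $2\alpha$ for large $A$.

It remains to compare an arbitrary $(\theta,K)$ with a point $(\theta_0,K_0)$ of the net within $h$ of it. By Lemma \ref{lem:KL}, changing $\theta$ to $\theta_0$ moves the law of the observations by $O\{(nr)^{1/2}h\}$ in total variation. The entries of $K_r$ are Lipschitz functions of $(\Sigma,\tau,\nu)$ on $\mathcal K$, uniformly in $r$. Hence \eqref{eq:eigen} gives
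\[
\|K_{0,r}^{-1/2}K_rK_{0,r}^{-1/2}-I\|_F\le Cr^{2\ell}h.
\]
By the formula for the divergence between Gaussian laws, changing $K$ to $K_0$ moves the law by $O(n^{1/2}r^{2\ell}h)$ in total variation. Both quantities tend to zero as $r\to\infty$, uniformly in $n$, and (c) follows. \qed

\end{document}
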